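# Limits on Beating Random Sampling for the Shapley Value in Strongly Sub-additive Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Azari Soufiani, Chickering, Charles and Parkes approximate Shapley values using a pairwise similarity graph. They bound the error for strongly sub-additive games and report better performance than random sampling. We determine how large the advantage of any method can be in the worst case.

An algorithm is given the graph, of total weight $W$, and must estimate one agent's Shapley value within $\epsilon W$ with probability $2/3$, for any number of agents. We count the further coalitions that it evaluates. Sampling uses $O(\epsilon^{-2})$, and we show that the optimum for strongly sub-additive games is $\epsilon^{-2}/\log^{4-o(1)}(1/\epsilon)$.

Strong sub-additivity requires the 2-group and 3-group similarities to be non-negative. Requiring this up to any fixed order leaves the answer unchanged, and requiring it up to order $\epsilon^{-o(1)}$ leaves it at $\epsilon^{-2+o(1)}$. Requiring it at every order lowers the optimum to $\epsilon^{-1+o(1)}$, which is also the optimum for weighted labels (coverage) games.

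**Keywords**

Coalitional game theory, Shapley value, Query complexity, Lower bounds

## 1. INTRODUCTION

Suppose that a crowd supplies the labels and features for a classifier, and that each worker is to be paid a Shapley value. Finding the value of one coalition means training one classifier, so the main cost of computing the payments is the number of coalitions evaluated.

The standard approach is to sample coalitions at random [6]. Azari Soufiani et al. [2] instead measure the similarity of every pair of agents, partition the resulting graph, and solve each part exactly. For strongly sub-additive games they bound the error by a multiple of the weight of the cut. Their experiments favor this method over sampling. However, the bound is only as good as the cut, and a dense graph may have no light cut into small parts.

This leaves two questions. How much can any use of the similarity graph save over sampling? And does the answer change if the similarities of more than three groups are also non-negative, as they are in the labels game of [2]?

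### 1.1 Our Contributions

Let $W$ be the total weight of the similarity graph, and let $\lambda=\ln(1/\epsilon)$. The table bounds the number of evaluations, beyond those that build the graph, needed to estimate one Shapley value within $\epsilon W$. Algorithms may be randomized and adaptive, and the bounds are for the worst case over the number of agents.

| Non-negative similarities | Lower bound | Upper bound |
|---|---|---|
| Up to a fixed order $K\ge3$ | $\Omega(\epsilon^{-2}/\lambda^4)$ | $O(\epsilon^{-2}(\ln\lambda)^8/\lambda^4)$ |
| Up to order $3\le K\le\epsilon^{-o(1)}$ | $\epsilon^{-2+o(1)}$ | as above |
| All orders, or weighted labels games | $\epsilon^{-1+o(1)}$ | $O(\lambda/\epsilon)$ |

The case $K=3$ is the class of [2]. There the $\epsilon^{-2}$ rate of sampling can be beaten by essentially four logarithms, and by no more. The lower bounds in the first two rows hold even for games that are also monotone and submodular. No cut weighs more than $W$, so all three lower bounds apply to methods that promise an error of $\epsilon$ times a cut weight.

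In the last row we prove more. Given any partition, $O(\lambda/\epsilon)$ additional evaluations reduce an agent's error to $\epsilon$ times the weight of the edges leaving its group.

We count evaluations only, and make no claim about the remaining computation. The exponents are tight, but the lower-order factors are left open.

### 1.2 Related Work

The closest work is [2], which introduces the graph, the similarity metrics and strong sub-additivity. Error bounds for sampling appear in [6, 13, 14], and lower bounds for simple games in [3]. Quasi-Monte Carlo and regression estimators are studied in [15, 16, 21]. Uribarri and Matakos [20] prove lower bounds for exact computation under bounded interaction order. Adamczyk et al. [1] approximate the uniform mean of a non-negative submodular function using a fixed family of polynomially many sets. For our classes we know of no earlier bound below $\epsilon^{-2}$ that is independent of the number of agents, and of no earlier lower bound in terms of $\epsilon$.

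We borrow several techniques. Hiding independent signs in disjoint cells goes back to Bakhvalov [4], and Gaussian priors are a standard tool against adaptive algorithms [19]. Subtracting a learned surrogate before sampling is classical, and Witter et al. [21] do so for Shapley values. Dick et al. [9] beat the Monte Carlo exponent for classes with summable Fourier coefficients.

Our surrogates draw on noise smoothing [7], junta approximation [11] and exponentiated gradient updates [12]. Feldman and Kothari [10] use a bound on the sum of coefficients to learn coverage functions. The main new ingredients are a pointwise envelope of second-order width (Lemma 4) and a labels game that resists every small set of evaluations (Lemma 8 and Theorem 5).

### 1.3 Outline

In §2 we define the classes of games and the cost measure. In §3 we prove the lower bounds for finite $K$, and in §4 the nearly matching upper bound. In §5 we treat the labels game and the case of all orders.

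## 2. PRELIMINARY DEFINITIONS

A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. We fix an agent $i$ and write $V=N\setminus\{i\}$, $n=|V|$ and $S+i=S\cup\{i\}$. Throughout, $\epsilon$ is sufficiently small and $\lambda=\ln(1/\epsilon)$.

### 2.1 Shapley Value

Let $\mu_p$ be the law of a subset of $V$ that contains each agent independently with probability $p$. Let $\mu$ be the mixture of these laws over a uniform $p\in[0,1]$. We use the same notation on other ground sets. Under $\mu$ the size of the set is uniform on $\{0,\dots,n\}$, and taking complements preserves $\mu$. By Owen's formula [18],
$$Sh_v(N,i)=\mathbb E_{S\sim\mu}[v(S+i)-v(S)].$$

### 2.2 K-Group Similarity

**DEFINITION 1.** [2] *For sets $S_1,\dots,S_k\subseteq N$, which may overlap,*
$$\mathcal M_k(S_1,\dots,S_k)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}\,v\Big(\bigcup_{a\in I}S_a\Big).$$
*The pairwise similarity graph has edge weights $w_{jl}=\mathcal M_2(\{j\},\{l\})$. Its total weight is $W=\sum_{j<l}w_{jl}$.*

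Let $\mathcal G_K$ be the class of games with $\mathcal M_k\ge0$ for $2\le k\le K$, and let $\mathcal G_\infty=\bigcap_K\mathcal G_K$. The strongly sub-additive games are exactly $\mathcal G_3$.

Let $\mathrm{OR}_T(S)$ be $1$ if $S$ meets $T$, and $0$ otherwise. In the game $\mathrm{OR}_T$,
$$\mathcal M_k(S_1,\dots,S_k)=\prod_{a}\mathrm{OR}_T(S_a).\tag{1}$$
In a *weighted labels game*, items have non-negative real weights, and $v(S)$ is the total weight of the items held by at least one member of $S$. These games form the class $\mathcal L$ of non-negative combinations of the $\mathrm{OR}_T$. By (1), $\mathcal L\subseteq\mathcal G_\infty$.

**DEFINITION 2.** *$Q(\mathcal G,\epsilon)$ is the least $q$ such that, for every $N$ and $i$, some randomized adaptive algorithm does the following on every $v\in\mathcal G$. It is given the values of all coalitions of size at most two, evaluates at most $q$ further coalitions, and with probability at least $2/3$ returns $Sh_v(N,i)$ to within $\epsilon W$.*

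In $\mathcal G_3$, Lemma 4 of [2] gives $0\le\mathcal M_2(\{i\},S)\le\sum_{l\in S}w_{il}\le W$ for $S\subseteq V$. The marginal contributions of $i$ therefore lie in an interval of length $W$, and sampling shows that $Q(\mathcal G_3,\epsilon)=O(\epsilon^{-2})$.

## 3. LOWER BOUNDS UNDER K-GROUP SIMILARITY

In this section we perturb a fixed labels game $v_0$. Its items have unit weight. One is held by everyone, one by each pair of agents, and one by each single agent. Thus $W=n(n+1)$.

If some $S_a$ is empty, then $\mathcal M_k(S_1,\dots,S_k)=0$ in every game. Otherwise it is at least $1$ in $v_0$. Hence $v_0+z\in\mathcal G_K$ whenever the similarities of $z$ up to order $K$ have absolute value at most $1$.

If also $|z|\le1/8$, then $v_0+z$ is monotone and submodular. Indeed, the first differences of $v_0$ are at least $1$, and its second differences are at most $-1$.

**LEMMA 1.** *Let $\mathcal C_1,\dots,\mathcal C_M$, with $M\ge64$, be disjoint families of subsets of $V$ of size at least two, with $\mu(\mathcal C_c)\ge\beta/M$. Suppose that $v_0+z\in\mathcal G_K$ for every $z$ with $|z|\le\alpha$ that is supported on the coalitions $S+i$, $S\in\bigcup_c\mathcal C_c$. If $8\epsilon W\sqrt M\le\alpha\beta$, then $Q(\mathcal G_K,\epsilon)>M/2$.*

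PROOF. Draw independent uniform signs $\xi_c$, and set
$$z(S+i)=\frac{\alpha\beta\,\xi_c}{M\mu(\mathcal C_c)}\qquad(S\in\mathcal C_c).$$
Coalitions of size at most two are unaffected, and
$$Sh_{v_0+z}(N,i)=Sh_{v_0}(N,i)+\frac{\alpha\beta}{M}\sum_c\xi_c.$$

Each evaluation reveals at most one sign. After at most $M/2$ evaluations, at least $M/2$ signs are unseen, and they remain independent and uniform. Their sum takes any given value with probability at most $\sqrt{2/M}$.

To succeed, the algorithm must locate this sum within $\epsilon WM/(\alpha\beta)\le\sqrt M/8$. At most $\sqrt M/8+1\le\sqrt M/4$ values of the right parity are this close to its guess. It therefore succeeds with probability at most $\sqrt2/4<2/3$. □

**THEOREM 1.** *For every fixed $K\ge3$, $Q(\mathcal G_K,\epsilon)=\Omega(\epsilon^{-2}/\lambda^4)$.*

PROOF. Take $n=8\lceil\log_2(1/\epsilon)\rceil$, $\alpha=2^{-K}$, $\beta=1/4$ and $M=\lfloor(2^{K+5}\epsilon W)^{-2}\rfloor$. A similarity of order at most $K$ has at most $2^K$ terms, so $|z|\le\alpha$ ensures that $v_0+z\in\mathcal G_K$.

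The sets with $n/4\le|S|\le3n/4$ have total measure above $1/2$. Each has measure at most $2^{-n/4}\le\epsilon^2\le1/(4M)$. From them we can greedily form $M$ disjoint families, each of measure between $1/(4M)$ and $1/(2M)$. Lemma 1 applies, and $W=O(\lambda^2)$. □

The amplitude $2^{-K}$ is useless once $K$ exceeds $\log_2(1/\epsilon)$. For larger $K$ we confine the perturbation to small coalitions.

**THEOREM 2.** *If $K\ge3$ and $2K\le\epsilon^{-1/121}$, then*
$$Q(\mathcal G_K,\epsilon)\ge\epsilon^{-2}\exp\big(-20\sqrt{\lambda\ln(2K)}\big).$$
*In particular, $Q(\mathcal G_K,\epsilon)=\epsilon^{-2+o(1)}$ whenever $3\le K\le\epsilon^{-o(1)}$.*

PROOF. Suppose that $z$ is supported on coalitions of size $r+1$. Fix $S_1,\dots,S_k$ with $k\le K$, and write $S_I=\bigcup_{a\in I}S_a$. For every set $U$,
$$\sum_{I:\,S_I\subseteq U}(-1)^{|I|}\in\{0,1\}.$$
By Möbius inversion, the total coefficient of $z(U)$ in $\mathcal M_k$ has absolute value at most $2^{|U|}$. A union of size $r+1$ is already a union of at most $r+1$ of the sets, so there are at most $K^{r+1}$ such unions. We may therefore use Lemma 1 with
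$$\alpha=(2K)^{-(r+1)},\qquad M=\binom nr,\qquad\beta=\frac1{n+1},$$
taking one family for each $r$-subset of $V$.

Let $x=\sqrt{\lambda\ln(2K)}$, so that $\sqrt\lambda\le x\le\lambda/11$. Set
$$n=\lceil e^x\rceil,\qquad r_0=\lceil4\lambda/x\rceil\le\sqrt n,\qquad B=\epsilon^{-2}e^{-18x}.$$
Then $\binom n2\le e^{4x}\le B$, while $\binom n{r_0}\ge n^{r_0/2}\ge\epsilon^{-2}>B$. Let $r$ be the largest integer in $[2,r_0)$ with $\binom nr\le B$. It follows that $B/n<M\le B$.

We have $1/\alpha\le(2K)^{r_0}\le e^{5x}$, $8W/\beta\le e^{4x}$ and $\epsilon\sqrt M\le e^{-9x}$. Lemma 1 now gives $Q(\mathcal G_K,\epsilon)>B/(2n)\ge\epsilon^{-2}e^{-20x}$. □

## 4. APPROXIMATING SHAPLEY WITH THE PAIRWISE SIMILARITY GRAPH

In this section we show that the fourth power in Theorem 1 is correct. We use the graph to reduce the problem to averaging a submodular function. We then enclose that function between two learnable functions, and sample where they differ.

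### 4.1 Two Reductions

Call a set function $g$ *regular* if it is non-decreasing and submodular, with values in $[0,1]$. Its multilinear extension is concave along non-negative directions [5]. In particular, $G(p)=\mathbb E_{\mu_p}g$ is non-decreasing and concave.

**LEMMA 2.** *For $v\in\mathcal G_3$, the function*
$$u(S)=v(S)-\sum_{j\in S}v(\{j\})+\sum_{\{j,l\}\subseteq S}w_{jl}$$
*is non-decreasing and supermodular, with values in $[0,W]$.*

PROOF. The second difference of $u$ at $S$, in distinct agents $j,l\notin S$, equals $\mathcal M_3(\{j\},\{l\},S)\ge0$. Since $u$ vanishes on sets of size at most one, all its marginals are non-negative. Sub-additivity of $v$ gives $u(N)\le W$. □

By the definition of $u$,
$$Sh_v(N,i)=v(\{i\})-\tfrac12\sum_{l\in V}w_{il}+\mathbb E_\mu u(S+i)-\mathbb E_\mu u(S).\tag{2}$$
If $W=0$, then $u=0$ and we are done. Otherwise $1-u(N\setminus S)/W$ and $1-u(V\setminus S)/W$ are regular functions of $S\subseteq V$. Each can be evaluated with one evaluation of $v$. Since complements preserve $\mu$, their means determine (2).

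The next lemma removes the dependence on the number of agents.

**LEMMA 3.** *Let $g$ be regular, let $h:V\to\{1,\dots,m\}$ be uniformly random, and put $g^h(X)=g(h^{-1}(X))$. Then $g^h$ is regular, and $\mathbb E_h|\mathbb E_\mu g-\mathbb E_\mu g^h|\le1/m$.*

PROOF. Regularity is immediate. Fix $h$ and $p$, and switch the buckets one at a time from independent sampling to all-or-nothing sampling. By concavity within a bucket, no switch increases the mean. Hence $\mathbb E_\mu g^h\le\mathbb E_\mu g$ for every $h$.

For fixed $X$, the set $h^{-1}(X)$ has law $\mu_{|X|/m}$. Therefore
$$\mathbb E_h\mathbb E_\mu g^h=\frac1{m+1}\sum_{k=0}^mG(k/m)\ge\frac m{m+1}\int_0^1G\ge\mathbb E_\mu g-\frac1m.\qquad\square$$

### 4.2 A Second-Order Envelope

Obtain $S'$ from $S$ by deleting each member with probability $s$ and inserting each non-member with probability $t$, all independently. Put $\Phi_{s,t}(S)=\mathbb E[g(S')\mid S]$. If $S\sim\mu_p$, then $S'\sim\mu_{p'}$, where
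$$p'=p(1-s)+(1-p)t.$$
For $0<\delta\le1/10$, define the following functions of $(p,S)$:
$$g_+=2\Phi_{0,\delta p}-\Phi_{0,2\delta p},\qquad g_-=\Phi_{0,\delta p}+\Phi_{\delta,0}-\Phi_{\delta,\delta p}.\tag{3}$$

**LEMMA 4.** *If $g$ is regular, then $g_-\le g\le g_+$ everywhere, and*
$$\int_0^1\mathbb E_{\mu_p}[g_+-g_-]\,dp\le14\delta^2.$$

PROOF. The map $t\mapsto\Phi_{0,t}(S)$ is concave, which gives $g\le g_+$. Averaging the inequality $g(S)\ge g(S\cup S')+g(S\cap S')-g(S')$, with $(s,t)=(\delta,\delta p)$, gives $g\ge g_-$.

Let $y=\delta p(1-p)$. Then
$$\mathbb E_{\mu_p}[g_+-g]=[G(p+y)-G(p)]-[G(p+2y)-G(p+y)],$$
$$\mathbb E_{\mu_p}[g-g_-]=[G(p-\delta p+y)-G(p-\delta p)]-[G(p+y)-G(p)].$$
Extend $G$ by a constant to the right of $1$, which preserves concavity. Every bracket is an increment of $G$ over an interval of length $y\le\delta p$ inside $[(1-\delta)p,(1+2\delta)p]$. Each line is therefore at most
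$$\delta p\,\big[G'((1-\delta)p)-G'((1+2\delta)p)\big].$$
This expression is non-negative for $p>0$, and its integral over $(0,\infty)$ is
$$\delta\big[(1-\delta)^{-2}-(1+2\delta)^{-2}\big]\int_0^1xG'(x)\,dx\le7\delta^2.\qquad\square$$

Every term in (3) involves some noise. This makes the envelope learnable.

**LEMMA 5.** *Let $g$ be regular on $m\ge2$ agents, let $\delta^4\le p<1$, and let $\Phi$ be one of the four functions in (3). With*
$$\exp\big(O(\delta^{-1}\ln^2(1/\delta))\big)\ln m$$
*evaluations of $g$, we can find $\hat\Phi$ such that $\mathbb E_{\mu_p}(\hat\Phi-\Phi)^2\le10\delta^4$ with probability at least $1-m^{-2}$.*

PROOF. Put $\eta=\delta^2$. Let $\hat g(X)$ be the Fourier coefficients of $g$ under $\mu_{p'}$, and let $\chi_X$ be the orthonormal Fourier basis under $\mu_p$ [17]. Since the noise acts independently on the agents,
$$\Phi=\sum_X\rho^{|X|}\hat g(X)\chi_X,\qquad\rho^2=\Big(1-\frac t{p'}\Big)\Big(1-\frac s{1-p'}\Big).$$
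Here $\rho$ is the correlation between an agent's membership in $S$ and in $S'$. In all four cases $s=\delta$ or $t\ge\delta p$, and $p/2\le p'\le p+t$. Hence $\rho^2\le1-\delta/2$. The terms of degree above $D=\lceil4\delta^{-1}\ln(1/\eta)\rceil$ thus have total $L_2$ norm at most $\eta$.

Next we discard unimportant agents, in the manner of [11]. The marginal $\partial_jg(S)=g(S\cup\{j\})-g(S\setminus\{j\})$ is non-negative and non-increasing in $S$. Let $b_j$ be its mean under $\mu_{p'/2}$. By concavity,
$$\sum_jb_j=G'(p'/2)\le2/p'.$$
A sample from $\mu_{p'}$ can be coupled to contain two independent samples from $\mu_{p'/2}$, so $\mathbb E_{\mu_{p'}}(\partial_jg)^2\le b_j^2$. The set $J=\{j:b_j\ge\eta^2/2\}$ has size at most $8\delta^{-8}$, and
$$\sum_{X\not\subseteq J}\hat g(X)^2\le\sum_{j\notin J}p'(1-p')\,\mathbb E_{\mu_{p'}}(\partial_jg)^2\le p'\sum_{j\notin J}b_j^2\le\eta^2.$$

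So $\Phi$ is within $2\eta$ of a polynomial of norm at most $1$ and degree at most $D$ in at most $8\delta^{-8}$ variables. Such a polynomial has at most $R=(8\delta^{-8}+1)^D$ coefficients. For each choice of variables, take an $\eta$-net of the unit ball of coefficients, and clip the resulting functions to $[0,1]$. This gives a family $\mathcal F$ that does not depend on $g$, has a member within $3\eta$ of $\Phi$, and satisfies
$$\ln|\mathcal F|\le8\delta^{-8}\ln(m+1)+R\ln(3/\eta).$$

Draw $O(\eta^{-4}\ln(m|\mathcal F|))$ independent pairs $(S,g(S'))$, and let $\hat\Phi\in\mathcal F$ minimize the empirical squared error. By Hoeffding's inequality, with probability at least $1-m^{-2}$ all the empirical errors are within $\eta^2/2$ of their means. The mean error of $f$ is $\|f-\Phi\|_2^2$ plus a term that does not depend on $f$. Hence $\|\hat\Phi-\Phi\|_2^2\le10\eta^2$. □

### 4.3 Sampling Inside the Envelope

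**THEOREM 3.** $Q(\mathcal G_3,\epsilon)=O(\epsilon^{-2}(\ln\lambda)^8/\lambda^4)$.

PROOF. By (2), it suffices to estimate $\mathbb E_\mu g$ within $O(\epsilon)$, with probability $0.9$, for a regular $g$. Let $m=\lceil1/\epsilon\rceil$. By Lemma 3 and Markov's inequality, replacing $g$ by $g^h$ changes the mean by $O(\epsilon)$ with probability $0.99$. So we assume that there are $m$ agents. Set $\delta=c(\ln\lambda)^2/\lambda$ for a large constant $c$.

Let $\nu$ be the law of $(p,S)$, where $p$ is uniform on the $m$ points $(k-\frac12)/m$ and $S\sim\mu_p$. For a non-decreasing function from $[0,1]$ to $[0,1]$, the average over these points is within $1/m$ of the integral. This applies to $G(p)$ and to each of the four maps $p\mapsto G(p')$. Hence, by Lemma 4,
$$|\mathbb E_\nu g-\mathbb E_\mu g|\le\epsilon,\qquad\mathbb E_\nu[g_+-g_-]=O(\delta^2).$$

Apply Lemma 5 at every grid point $p\ge\delta^4$, and use the estimate $0$ at the others, which have mass at most $2\delta^4$. For large $c$ this takes $O(m\,\epsilon^{-1/2}\ln m)$ evaluations, which is negligible. Substituting the estimates in (3) gives known functions $\hat g_+$ and $\hat g_-$. With probability at least $1-4/m$, the function
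$$\Delta=|\hat g_+-g_+|+2|\hat g_--g_-|$$
satisfies $\mathbb E_\nu\Delta^2=O(\delta^4)$. We condition on this event.

Let $H=|\hat g_+-\hat g_-|+\delta^2$ and $Z=\mathbb E_\nu H$. Then $Z=O(\delta^2)$, and the pointwise bounds of Lemma 4 give $|g-\hat g_-|\le H+\Delta$. Draw $(p,S)$ with density $H/Z$ relative to $\nu$, evaluate $g(S)$, and form
$$Y=\mathbb E_\nu\hat g_-+Z\,\frac{g(S)-\hat g_-(p,S)}{H(p,S)}.$$
This needs no other evaluation, and its mean is $\mathbb E_\nu g$. Its variance is at most
$$Z\,\mathbb E_\nu\frac{(g-\hat g_-)^2}{H}\le Z\big(2Z+2\delta^{-2}\,\mathbb E_\nu\Delta^2\big)=O(\delta^4).$$
By Chebyshev's inequality, the average of $O(\delta^4/\epsilon^2)$ copies of $Y$ is within $\epsilon$ of $\mathbb E_\nu g$ with probability $0.99$. □

## 5. THE LABELS GAME

In this section we show that the exponent of $1/\epsilon$ is exactly one for both $\mathcal L$ and $\mathcal G_\infty$.

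### 5.1 Correcting a Decomposition

Every game has a unique expansion $v=\sum_{T\ne\emptyset}\omega_T\mathrm{OR}_T$. In $\mathcal G_\infty$ the coefficients may be negative, but the similarity graph controls them. Fix a group $C\ni i$, and let $F$ be the weight of the edges between $C$ and $N\setminus C$. Say that $T$ *crosses* if it meets both sides.

**LEMMA 6.** *If $v\in\mathcal G_\infty$, then $\sum_{T\text{ crosses}}|\omega_T|\le2F$.*

PROOF. Let $\mathcal U$ be a family of non-empty sets that is closed under supersets. Then $T\in\mathcal U$ exactly when $T$ meets $N\setminus X$ for every $X\notin\mathcal U$. By (1), $\sum_{T\in\mathcal U}\omega_T$ is the similarity of these sets $N\setminus X$, with one repeated if necessary. So this sum is non-negative. Summing over level sets, $\sum_T\omega_T\phi(T)\ge0$ for every non-decreasing $\phi$ with $\phi(\emptyset)=0$.

Take $\phi(T)=2|T\cap C|\,|T\setminus C|-\operatorname{sign}(\omega_T)$ if $T$ crosses, and $\phi(T)=0$ otherwise. This is non-negative, and adding an agent to a crossing set raises the first term by at least $2$. So $\phi$ is non-decreasing. The claim follows, because (1) gives $F=\sum_T\omega_T|T\cap C|\,|T\setminus C|$. □

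**LEMMA 7.** *If $f=\sum_Tc_T\mathrm{OR}_T$ with $\sum_T|c_T|\le1$, then $O(\lambda/\epsilon)$ evaluations of $f$ suffice to estimate $\mathbb E_\mu f$ within $O(\epsilon)$ with probability $0.9$.*

PROOF. Each $\mathrm{OR}_T$ is regular, and hashing turns it into $\mathrm{OR}_{h(T)}$. By Lemma 3 and Markov's inequality, we may assume that there are $m=\lceil1/\epsilon\rceil$ agents.

Put $q=\lceil\lambda/\epsilon\rceil$. For $1\le k\le\lceil\log_2m\rceil$, let $\nu_k$ be the mixture of the $\mu_p$ over a uniform $p\in(2^{-k},2^{1-k}]$. Then $\sum_k2^{-k}\mathbb E_{\nu_k}f$ is within $\epsilon$ of $\mathbb E_\mu f$. We estimate $\mathbb E_{\nu_k}f$ from $q_k=\lceil q2^{-k/4}\rceil$ independent samples $S_t\sim\nu_k$.

Let $\mathcal H$ consist of the constants $\pm1$ and the functions $\pm\mathrm{OR}_T$ with $|T|\le2^k\ln q$. Then $\ln|\mathcal H|=O(2^k\lambda^2)$. Obtain $f^*$ from $f$ by replacing each wider $\mathrm{OR}_T$ with $1$. This function is the mean of some distribution $\pi^*$ on $\mathcal H$. A sample misses a wider set with probability at most $1/q$. So $d_t=f(S_t)-f^*(S_t)$ satisfies $\mathbb E d_t^2\le\mathbb E|d_t|\le1/q$.

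We use the update rule of [12]. Let $\pi_1$ be uniform on $\mathcal H$, and put
$$f_t=\sum_{\psi\in\mathcal H}\pi_t(\psi)\psi,\qquad r_t=f(S_t)-f_t(S_t),\qquad\pi_{t+1}(\psi)\propto\pi_t(\psi)e^{r_t\psi(S_t)}.$$
By Hoeffding's lemma, the relative entropies satisfy
$$\mathrm{KL}(\pi^*\|\pi_t)-\mathrm{KL}(\pi^*\|\pi_{t+1})\ge r_t\big(f^*(S_t)-f_t(S_t)\big)-\frac{r_t^2}2=\frac{r_t^2}2-r_td_t\ge\frac{r_t^2}4-d_t^2.$$
Summing over $t$ gives $\mathbb E\sum_tr_t^2\le4\ln|\mathcal H|+4$.

Let $Y_k=q_k^{-1}\sum_t(\mathbb E_{\nu_k}f_t+r_t)$. Given the past, each summand has mean $\mathbb E_{\nu_k}f$. So $Y_k$ is unbiased, and its variance is at most $q_k^{-2}\,\mathbb E\sum_tr_t^2=O(2^{3k/2}\lambda^2/q^2)$.

The $Y_k$ are independent, so $\sum_k2^{-k}Y_k$ has variance $O(\lambda^2/q^2)=O(\epsilon^2)$. It uses $\sum_kq_k=O(q)$ evaluations, and Chebyshev's inequality completes the proof. □

**THEOREM 4.** *For $v\in\mathcal G_\infty$ and any group $C\ni i$ with cut weight $F$, $2^{|C|}+O(\lambda/\epsilon)$ evaluations suffice to estimate $Sh_v(N,i)$ within $\epsilon F$ with probability $2/3$. In particular, $Q(\mathcal G_\infty,\epsilon)=O(\lambda/\epsilon)$.*

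PROOF. Compute $Sh_v(C,i)$ exactly, as in [2]. The difference $Sh_v(C,i)-Sh_v(N,i)$ is the mean under $\mu$ of
$$\begin{aligned}f(S)&=[v((S\cap C)+i)-v(S\cap C)]-[v(S+i)-v(S)]\\&=\sum_{T\ni i}\omega_T\big(\mathrm{OR}_{T\cap V}(S)-\mathrm{OR}_{T\cap V\cap C}(S)\big).\end{aligned}$$
Only crossing sets contribute, so by Lemma 6 the coefficients have absolute sum at most $4F$. If $F=0$, there is nothing to correct. Otherwise apply Lemma 7 to $f/(4F)$, with $\epsilon$ reduced by a constant factor. For the last claim, take $C=\{i\}$. □

### 5.2 A Labels Game That Attains the Exponent

Consider a unit item held by $i$ and by the agents in $T\subseteq V$. It contributes $\tau(T)=1/(|T|+1)$ to the Shapley value of $i$. An evaluation at $S\subseteq V$ sees it only through $\psi_S(T)=1-\mathrm{OR}_T(S)$. We show that every combination of $q$ functions $\psi_S$ errs on a noticeable fraction of items. A bound on the mean squared error would not suffice, because a small sample of items could avoid rare errors.

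For a large integer $q$, set
$$s=\lceil3\log_2q\rceil,\quad D=\Big\lceil\frac{2\ln q}{\ln s}\Big\rceil,\quad r=\big\lceil\sqrt{\ln q}\,\big\rceil,\quad b=\big\lceil(2^{D+1}q)^{1/r}\big\rceil,\quad n=s^2rb.$$
In this subsection, $o(1)$ stands for $O(1/\ln\ln q)$. The numbers $9^D$, $s^r$ and $n$ are all $q^{o(1)}$. Moreover,
$$q\le b^r\le\binom nr\le(2es^2)^r2^{D+1}q=q^{1+o(1)}.$$
Define
$$\eta=\frac{\sqrt q}{4\cdot2^r(n+1)\binom nr}=q^{-1/2-o(1)},\qquad\gamma=\frac{9^{-D}}4=q^{-o(1)}.$$

**LEMMA 8.** *Let $\phi$ be any real linear combination of $q$ functions $\psi_S$. A uniformly random $T\subseteq V$ satisfies $|\phi(T)-\tau(T)|\ge\eta$ with probability at least $\gamma$.*

PROOF. Let $\phi_0$ keep only the terms with $|S|\le s$. Then $\phi(T)=\phi_0(T)$ except with probability at most $q2^{-s}\le q^{-2}$.

A random set $\Lambda\subseteq V$ of size $rb=n/s^2$ contains $D$ members of a given set of size at most $s$ with probability at most $s^Ds^{-2D}\le q^{-2}$. So we can fix $\Lambda$ such that $|S\cap\Lambda|<D$ for every term of $\phi_0$.

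With probability at least $8/9$ we have $|T\setminus\Lambda|\ge n/4$. Fix such a $T\setminus\Lambda$, and view $\phi_0$ and $\tau$ as functions of the uniformly random set $T\cap\Lambda$.

Now $\phi_0$ has degree below $D$ and at most $2^Dq$ non-zero Fourier coefficients. The set $\Lambda$ has at least $b^r\ge2^{D+1}q$ subsets of size $r$, so the coefficient of $\phi_0$ vanishes on at least $q$ of them. Since $\tau(T)=\int_0^1(1-p)^{|T|}dp$, the coefficient of $\tau$ on each of these subsets is
$$\int_0^1(1-p)^{|T\setminus\Lambda|}\Big(1-\frac p2\Big)^{|\Lambda|-r}\Big(\frac p2\Big)^rdp\ \ge\ 2^{-r}\int_0^1p^r(1-p)^{n-r}dp=\frac{2^{-r}}{(n+1)\binom nr}.$$
By Parseval's identity, $\|\phi_0-\tau\|_2\ge4\eta$.

Write $\tau=1/(a+y)$, with $a=|T\setminus\Lambda|+1$ and $y=|T\cap\Lambda|$. Since $y/a\le4/s^2\le1/s$, the Taylor polynomial $P$ of degree $D$ in $y$ satisfies $|P-\tau|\le s^{-D}\le q^{-2}\le\eta/2$ everywhere. Thus $A=\phi_0-P$ has degree at most $D$ and $\|A\|_2\ge3\eta$.

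Bonami's lemma states that $\mathbb EA^4\le9^D(\mathbb EA^2)^2$ [17]. By the Paley–Zygmund inequality, $|A|\ge\|A\|_2/2$ with probability at least $\frac9{16}9^{-D}$. In that event $|\phi_0-\tau|\ge\eta$. The overall probability is at least $\frac12 9^{-D}-q^{-2}\ge\gamma$. □

**THEOREM 5.** *$Q(\mathcal L,\epsilon)\ge\epsilon^{-1}\exp(-O(\lambda/\ln\lambda))$. Hence $Q(\mathcal L,\epsilon)$ and $Q(\mathcal G_\infty,\epsilon)$ are both $\epsilon^{-1+o(1)}$.*

PROOF. We first fix the items. Let $M=\lceil qn^2/\gamma^2\rceil=q^{1+o(1)}$, and draw $T_1,\dots,T_M\subseteq V$ uniformly and independently.

We use the Vapnik–Chervonenkis inequality [8, Theorem 12.5]. It states that if a family of events has at most $\Pi$ patterns on any $M$ points, then some event has a frequency that differs from its probability by more than $x$ with probability at most $8\Pi e^{-Mx^2/32}$.

Consider the events $\{|\phi-\tau|\ge\eta\}$ of Lemma 8. There are at most $2^{nq}$ choices of the $q$ sets. For each choice, the events $\{\phi-\tau\ge\eta\}$ have VC dimension at most $q+1$, as do the events $\{\phi-\tau\le-\eta\}$. By Sauer's lemma,
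$$\Pi\le2^{nq}(M+1)^{2q+2}=e^{O(nq)}.$$
With $x=\gamma/2$, the failure probability is at most $8e^{O(nq)-qn^2/128}<1$. So we can fix $T_1,\dots,T_M$ such that every $\phi$ errs by at least $\eta$ on at least $\gamma M/2$ of them. Viewed as a vector in $\mathbb R^M$, $\tau$ is then at distance at least
$$\sigma=\eta\sqrt{\gamma M/2}$$
from the span of any $q$ vectors $\psi_S$.

Next we draw the weights. Item $t$ is held by $T_t+i$ and has weight $\omega_t=n+\xi_t$, where the $\xi_t$ are independent standard Gaussians. With probability at least $0.9$, all weights lie in $[0,2n]$. In that event $v\in\mathcal L$ and $W\le2n^3M$. In all cases, for $S\subseteq V$,
$$v(S)=\langle\psi_\emptyset-\psi_S,\omega\rangle,\qquad v(S+i)=\langle\psi_\emptyset,\omega\rangle,\qquad Sh_v(N,i)=\langle\tau,\omega\rangle.$$

Consider an algorithm that makes at most $q/2$ evaluations, and fix its random choices. The values given for free involve at most $n^2\le q/2$ vectors $\psi_S$, including $\psi_\emptyset$. So the algorithm sees only inner products of $\omega$ with vectors in the span of at most $q$ vectors $\psi_S$.

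Each query is determined by the earlier answers. By induction on the queries, the component of $\xi$ orthogonal to the measured vectors is a standard Gaussian, conditionally on the answers. The Shapley value is thus conditionally Gaussian, with standard deviation at least $\sigma$. Any estimate is within $\sigma/2$ of it with probability below $0.4$.

Suppose that $\epsilon\le\sigma/(4n^3M)=q^{-1-o(1)}$. An algorithm meeting Definition 2 would then be within $\sigma/2$ with probability at least $0.9\cdot\frac23=0.6$. Hence $Q(\mathcal L,\epsilon)>q/2$. Taking $q=\lfloor\epsilon^{-1}\exp(-c\lambda/\ln\lambda)\rfloor$ for a large constant $c$ proves the lower bound. The last claim follows from Theorem 4 and $\mathcal L\subseteq\mathcal G_\infty$. □

## 6. REFERENCES

[1] M. Adamczyk, R. Ueltzen, and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] H. Azari Soufiani, D. M. Chickering, D. X. Charles, and D. C. Parkes. Approximating the Shapley value via multi-issue decompositions. In *AAMAS*, 2014.

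[3] Y. Bachrach, E. Markakis, E. Resnick, A. D. Procaccia, J. S. Rosenschein, and A. Saberi. Approximating power indices: theoretical and empirical analysis. *Autonomous Agents and Multi-Agent Systems*, 20(2), 2010.

[4] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Journal of Complexity*, 31(4), 2015. Russian original, 1959.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[6] J. Castro, D. Gómez, and J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research*, 36(5), 2009.

[7] M. Cheraghchi, A. Klivans, P. Kothari, and H. K. Lee. Submodular functions are noise stable. In *SODA*, 2012.

[8] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

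[9] J. Dick, T. Goda, and K. Suzuki. Tractability results for integration in subspaces of the Wiener algebra. arXiv preprint, 2024.

[10] V. Feldman and P. Kothari. Learning coverage functions and private release of marginals. In *COLT*, 2014.

[11] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing*, 45(3), 2016.

[12] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

[13] D. Liben-Nowell, A. Sharp, T. Wexler, and K. Woods. Computing Shapley value in supermodular coalitional games. In *COCOON*, 2012.

[14] S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, and A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.

[15] R. Mitchell, J. Cooper, E. Frank, and G. Holmes. Sampling permutations for Shapley value estimation. *Journal of Machine Learning Research*, 23(43), 2022.

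[16] C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. arXiv:2410.01917, 2024.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[19] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[20] G. Uribarri and A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

[21] R. T. Witter, Y. Liu, and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. arXiv preprint, 2025.
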